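\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathscr W}
\newcommand{\Ss}{\mathscr S}
\newcommand{\Hs}{\mathcal H}
\newcommand{\col}{\operatorname{col}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Acom}{A_{\mathrm{com}}}
\newcommand{\Ub}{\overline U}
\newcommand{\xt}{\widetilde x}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of a Consensus-Gain Bound for\\ Distributed Control of Linear Multichannel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Zhao, Yang, Chen, and Parisini for their geometric distributed output-feedback controller. The theorem assumes a connected undirected graph and Hurwitz dynamics of the plant and the common estimation error. It guarantees exponential convergence for each fixed admissible feedback gain once the consensus gain exceeds an explicit bound. We obtain the same bound under the same hypotheses by examining one eigenvector of a nondecaying mode. One block row of the eigenvalue equation confines the plant and common-error component to a Euclidean ball, and the other then bounds the consensus gain by the Cauchy--Schwarz inequality. The argument needs no composite Lyapunov function, Schur complement, or cascade decomposition. A two-agent example attains the bound.
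\end{abstract}

\section{Introduction}
In a linear multichannel system, several agents control one plant, each through its own input and measurement. Without communication, an unstable fixed mode rules out stabilization by linear time-invariant controllers~\cite{wang1973}. Communication over a strongly connected graph removes this obstruction for jointly controllable and observable plants~\cite{liu2023}.

Observer-based designs must cope with the fact that an agent does not know the inputs of the others. The controller in~\cite{kim2024} substitutes a scaled local input for the total input and couples the estimates strongly. The geometric observers in~\cite{zhao2026duio} remove unknown inputs by passing to quotients by conditioned-invariant subspaces. Zhao, Yang, Chen, and Parisini~\cite{zhao2026} apply the latter construction to remote control actions and allow these subspaces to intersect. Their main result~\cite[Theorem~1]{zhao2026} gives an explicit sufficient consensus gain when the graph is undirected and connected and a reduced closed-loop matrix is Hurwitz.

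To our knowledge, the only previous proof of that theorem is the one in~\cite{zhao2026}. It transforms the closed loop into a cascade, introduces a weighted Lyapunov function for one subsystem, reduces a block matrix inequality by a Schur complement, and selects a suitable weight. The closest earlier result,~\cite[Theorem~1]{kim2024}, concerns a different observer and also rests on a coordinate change and a Lyapunov analysis.

This paper proves the full theorem by showing that a nondecaying mode forces the consensus gain to be at most the stated bound. First, the eigenvector of such a mode has no quotient error, so quotient coordinates are never introduced. Second, its plant and common-error component lies in a ball determined by its disagreement component. The bound follows by maximizing a linear function over this ball.

The controller and the theorem are due to~\cite{zhao2026}, and the tools used here are classical. Testing a Lyapunov equation on an eigenvector is a textbook device~\cite{zhou1996}. With an input term present, it is the easy direction of the Kalman--Yakubovich--Popov lemma~\cite{rantzer1996}. Testing each block row separately is standard in spectral enclosures for block matrices~\cite{tretter2008}. Restricting attention to the errors that agents cannot remove locally is also familiar for distributed observers; see, e.g.,~\cite[Proposition~1]{koo2026}. The contribution is the shorter proof that results from combining these ideas.

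Section~\ref{sec:prelim} fixes the notation and the problem. Section~\ref{sec:control} recalls the controller and proves the theorem. Section~\ref{sec:example} works out the example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Geometric Elements}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $v^*$ for the conjugate transpose, $\otimes$ for the Kronecker product, and $\mathbf 1_N$ for the all-ones vector. Blocks are stacked vertically by $\col$ and diagonally by $\operatorname{diag}$. For real square $M$, put $\He(M)=M+M^\top$. The largest eigenvalue of a symmetric matrix is denoted by $\lambda_{\max}$.

A linear map is Hurwitz if it has no eigenvalue with nonnegative real part. If $M\W\subseteq\W\subseteq\R^n$, then $M|\R^n/\W$ is the map that $M$ induces on the quotient. Real maps and subspaces are complexified when eigenvectors are considered. A basis matrix of the zero subspace has no columns.

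\subsection{Problem Formulation}
The plant is
\begin{equation}
\dot x=Ax+\sum_{j=1}^N B_ju_j,\qquad y_i=C_ix,\quad i=1,\ldots,N,
\label{eq:plant}
\end{equation}
with $x\in\R^n$. Agent $i$ measures $y_i$, applies $u_i$, and sends an estimate $\hat x_i$ to its neighbors in an undirected graph. The graph has adjacency entries $a_{ij}=a_{ji}\in\{0,1\}$ and Laplacian $\mathcal L$, so $\mathcal L=\mathcal L^\top$ and $\mathcal L\mathbf 1_N=0$.

\begin{assumption}\label{ass:graph}
Any two agents are joined by a path in the graph.
\end{assumption}

The goal is that $x$ and all errors $e_i=x-\hat x_i$ tend to zero exponentially, whatever the initial states of the plant and the observers.

\section{Distributed Output-Feedback Control}\label{sec:control}
\subsection{Geometric Observer-Controller Scheme}
We recall the design of~\cite{zhao2026}. Agent $i$ is given an actuation matrix $Z_i=B_iR_i$ and uses a constant gain $H_i$. The stack $H=\col(H_1,\ldots,H_N)$ ranges over a nonempty compact set $\Hs$. The agent also has a loss subspace $\W_i\subseteq\R^n$ and an output injection $L_i$, which by definition satisfy
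\begin{subequations}\label{eq:geo}
\begin{align}
&\operatorname{Im}Z_j\subseteq\W_i\ \ (j\ne i),\qquad (A+L_iC_i)\W_i\subseteq\W_i,\label{eq:geo-a}\\
&(A+L_iC_i)|\R^n/\W_i\ \text{ is Hurwitz}.\label{eq:geo-b}
\end{align}
\end{subequations}
The smallest such subspace is used in~\cite{zhao2026}, but minimality plays no role below. With $\Pi_i$ the orthogonal projection onto $\W_i$, the controller is
\begin{equation}
\begin{aligned}
u_i={}&R_iH_i\hat x_i,\\
\dot{\hat x}_i={}&A\hat x_i+L_i(C_i\hat x_i-y_i)+B_iu_i\\
&+\rho\,\Pi_i\sum_{j=1}^Na_{ij}(\hat x_j-\hat x_i),
\end{aligned}
\label{eq:controller}
\end{equation}
where $\rho>0$ is the consensus gain.

\subsection{Closed-loop Stability Analysis}
Put $G_i=Z_iH_i$ and $G=\sum_iG_i$. Subtracting the observer equation from~\eqref{eq:plant} gives
\begin{equation}
\begin{aligned}
\dot e_i={}&(A+L_iC_i)e_i+\sum_{j\ne i}G_j(x-e_j)\\
&-\rho\,\Pi_i\sum_{j=1}^Na_{ij}(e_i-e_j).
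\end{aligned}
\label{eq:error}
\end{equation}
In terms of $e=\col(e_1,\ldots,e_N)$, the closed loop is therefore
\begin{subequations}\label{eq:loop}
\begin{align}
\dot x&=(A+G)x-\Gamma e,\label{eq:loop-x}\\
\dot e&=Jx+Ee-\rho\,\Pi(\mathcal L\otimes I_n)e.\label{eq:loop-e}
\end{align}
\end{subequations}
Here $\Gamma=[G_1\ \cdots\ G_N]$, $J=\col(G-G_i)_{i=1}^N$, $\Pi=\operatorname{diag}(\Pi_i)_{i=1}^N$, and $E$ has blocks $E_{ii}=A+L_iC_i$ and $E_{ij}=-G_j$ for $j\ne i$.

We next define the matrices that occur in the theorem. Let $U$ be an orthonormal basis matrix of $\Ss=\bigcap_i\W_i$, and put $\Ub=\mathbf 1_N\otimes U$. Let $T=\col(T_1,\ldots,T_N)$ be an orthonormal basis matrix of the orthogonal complement of $\operatorname{Im}\Ub$ in $\W_1\times\cdots\times\W_N$. Thus $\Ub$ spans the common errors and $T$ the disagreements. Set
\begin{align*}
\Acom&=\begin{bmatrix}A+G&-\Gamma\Ub\\ \frac1N\Ub^\top J&\frac1N\Ub^\top E\Ub\end{bmatrix},&
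B_s&=\begin{bmatrix}-\Gamma T\\ \frac1N\Ub^\top ET\end{bmatrix},\\
C_s&=\begin{bmatrix}T^\top J&T^\top E\Ub\end{bmatrix},&
D_s&=T^\top ET,
\end{align*}
with the dependence on $H$ left implicit. These are the matrices of the same names in~\cite{zhao2026}, because $\Gamma\Ub=GU$, $\Ub^\top J=(N-1)U^\top G$, and
\[
\Ub^\top E\Ub=U^\top\Bigl(NA+\sum_iL_iC_i-(N-1)G\Bigr)U.
\]
Finally, let $\Lambda=T^\top(\mathcal L\otimes I_n)T$. Under Assumption~\ref{ass:graph}, the form $\xi^\top\Lambda\xi=\sum_{i<j}a_{ij}\|T_i\xi-T_j\xi\|^2$ vanishes only if the vectors $T_i\xi\in\W_i$ all coincide. In that case $T\xi$ both lies in and is orthogonal to $\operatorname{Im}\Ub$, so $\xi=0$. Hence $\Lambda\succ0$.

\begin{assumption}\label{ass:hurwitz}
The matrix $\Acom$ is Hurwitz for each $H\in\Hs$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{zhao2026}}]\label{thm:main}
Let~\eqref{eq:geo} and Assumptions~\ref{ass:graph}--\ref{ass:hurwitz} hold. Let $P_H\succ0$ be the solution of $\He(P_H\Acom)=-I$, and for $\tau>0$ define
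\begin{align*}
K_H(\tau)&=\tau P_HB_s+C_s^\top,\\
\Phi_H(\tau)&=\frac{\He(D_s)}2+\frac{K_H(\tau)^\top K_H(\tau)}{2\tau}.
\end{align*}
Let $\rho>0$. If $T$ has at least one column, suppose also that
\begin{equation}
\rho>\sup_{H\in\Hs}\,\inf_{\tau>0}\,\lambda_{\max}\bigl(\Lambda^{-1/2}\Phi_H(\tau)\Lambda^{-1/2}\bigr).
\label{eq:bound}
\end{equation}
Then, for each fixed $H\in\Hs$, the state $x$ and all errors $e_i$ of~\eqref{eq:plant},~\eqref{eq:controller} tend to zero exponentially from every initial condition.
\end{theorem}

\begin{proof}
Fix $H$. If the conclusion fails, the matrix of~\eqref{eq:loop} has an eigenvector $(x,e)\ne0$ whose eigenvalue satisfies $\re\lambda\ge0$.

By~\eqref{eq:geo-a}, equation~\eqref{eq:error} reads $\lambda e_i\equiv(A+L_iC_i)e_i$ modulo $\W_i$, so~\eqref{eq:geo-b} forces $e_i\in\W_i$. We may thus write $e=\Ub q+T\xi$ and set $\xt=\col(x,q)$. Keep~\eqref{eq:loop-x}, and multiply~\eqref{eq:loop-e} by $\frac1N\Ub^\top$ and by $T^\top$. The symmetric matrix $\Pi$ fixes $\Ub$ and $T$, and the symmetric matrix $\mathcal L\otimes I_n$ annihilates $\Ub$. Hence
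\begin{subequations}\label{eq:rows}
\begin{align}
\lambda\xt&=\Acom\xt+B_s\xi,\label{eq:row1}\\
\lambda\xi&=C_s\xt+(D_s-\rho\Lambda)\xi.\label{eq:row2}
\end{align}
\end{subequations}
Since $\Acom$ is Hurwitz and $(\xt,\xi)\ne0$, \eqref{eq:row1} gives $\xi\ne0$. In particular, $T$ has a column, and~\eqref{eq:bound} is in force.

Put $b=P_HB_s\xi$ and $c=C_s^\top\xi$. Multiplying~\eqref{eq:row1} by $2\xt^*P_H$ and taking real parts yields $0\le-\|\xt\|^2+2\re(\xt^*b)$, that is,
\begin{equation}
\|\xt-b\|\le\|b\|.
\label{eq:ball}
\end{equation}
Now multiply~\eqref{eq:row2} by $\xi^*$ and take real parts. For every $\tau>0$,
\begin{equation}
\begin{aligned}
\rho\,\xi^*\Lambda\xi
&\le\re(\xi^*D_s\xi)+\re(c^*\xt)\\
&\le\re(\xi^*D_s\xi)+\re(c^*b)+\|b\|\,\|c\|\\
&\le\re(\xi^*D_s\xi)+\frac{\|\tau b+c\|^2}{2\tau}
=\xi^*\Phi_H(\tau)\xi.
\end{aligned}
\label{eq:chain}
\end{equation}
The second line is Cauchy--Schwarz with~\eqref{eq:ball}, and the third is $2\tau\|b\|\|c\|\le\tau^2\|b\|^2+\|c\|^2$. Dividing by $\xi^*\Lambda\xi>0$ gives $\rho\le\lambda_{\max}(\Lambda^{-1/2}\Phi_H(\tau)\Lambda^{-1/2})$ for every $\tau>0$, which contradicts~\eqref{eq:bound}.
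\end{proof}

\begin{remark}
This proof shares with~\cite{zhao2026} the splitting by $\Ub$ and $T$, the positivity of $\Lambda$, and the equation for $P_H$, all of which are needed to state the theorem. The proof in~\cite{zhao2026} combines the two block rows through the function $\tau\xt^\top P_H\xt+\|\xi\|^2$, which leads to a block matrix inequality and a choice of $\tau$. On a nondecaying mode, neither of these two terms can decrease. Each row therefore gives a scalar inequality of its own, and no weight has to be chosen. The eigenvector also disposes of the quotient dynamics and of the case in which $T$ has no columns.
\end{remark}

\begin{remark}
The dynamics enter only the first two lines of~\eqref{eq:chain}, which do not involve $\tau$. For fixed $\xi$,
\[
\max_{\|z-b\|\le\|b\|}\re(c^*z)=\inf_{\tau>0}\frac{\|K_H(\tau)\xi\|^2}{2\tau},
\]
since both sides equal $\re(c^*b)+\|b\|\|c\|$. This explains the form of~\eqref{eq:bound}: the second term of $\Phi_H(\tau)$ is a quadratic majorant of the largest value that the coupling $\re(\xi^*C_s\xt)$ can take on the ball~\eqref{eq:ball}.
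\end{remark}

\section{Numerical Example}\label{sec:example}
The following example is not needed for the proof. It shows that the estimates in~\eqref{eq:chain} can be exact. Two neighboring agents control the unstable scalar plant
\[
\dot x=x+u_1+u_2,\qquad y_1=x,\qquad y_2=0.
\]
Take $R_i=Z_i=1$, so that~\eqref{eq:geo} forces $\W_1=\W_2=\R$. Choose $\Hs=\{\col(-3,1)\}$, $L_1=-12$, and $L_2=0$. With $U=1$ and $T=\col(1,-1)/\sqrt2$, we have $\Lambda=2$, $D_s=-6$, and
\begin{align*}
\Acom&=\begin{bmatrix}-1&2\\-1&-4\end{bmatrix},&
P_H&=\frac1{60}\begin{bmatrix}23&7\\7&11\end{bmatrix},\\
B_s&=2\sqrt2\begin{bmatrix}1\\-1\end{bmatrix},&
C_s&=2\sqrt2\begin{bmatrix}1&-4\end{bmatrix}.
\end{align*}
The eigenvalues of $\Acom$ are $-2$ and $-3$, so Assumption~\ref{ass:hurwitz} holds. The function
\[
\Phi_H(\tau)=-\frac{26}{15}+\frac{68\,\tau}{225}+\frac{68}{\tau}
\]
has minimum $22/3$ at $\tau=15$, and~\eqref{eq:bound} becomes $\rho>11/3$.

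On the other hand, the matrix of~\eqref{eq:loop} is
\[
\begin{bmatrix}-1&3&-1\\1&-11-\rho&\rho-1\\-3&3+\rho&1-\rho\end{bmatrix},
\]
with characteristic polynomial
\[
(\lambda+2)\bigl(\lambda^2+(2\rho+9)\lambda+6\rho-22\bigr).
\]
It is Hurwitz exactly when $\rho>11/3$. Thus the bound is the true stability threshold in this example, and the inequality in~\eqref{eq:bound} cannot in general be made nonstrict.

\section{Conclusions}\label{sec:conclusion}
This paper reproved the stability theorem of~\cite{zhao2026} with its hypotheses and its consensus-gain bound unchanged. The eigenvector of a nondecaying mode has no quotient error, its plant and common-error component lies in a ball, and the Cauchy--Schwarz inequality on that ball limits the consensus gain. A scalar plant with two agents attains the limit. Like the original theorem, the argument concerns constant gains and a fixed graph.

\end{document}
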